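# A Short Proof that Central Neighborliness is Equivalent to Sparse Recovery by $\ell^1$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a real $d\times n$ matrix with $d<n$, let $1\le k\le n$, and let $P$ be the convex hull of the columns of $A$ and their negatives. Call $P$ *$k$-neighborly* if any $k$ of its vertices, no two antipodal, form the vertex set of a face. Donoho showed that $P$ has $2n$ vertices and is $k$-neighborly exactly when every vector $x_0$ with at most $k$ nonzeros is the unique minimizer of $\|x\|_1$ subject to $Ax=Ax_0$.

We prove this theorem from the definitions, with one paragraph for the substance of each direction. In one direction, we select a face using the signs of the error instead of those of the signal. In the other, the normal to the desired face is the shortest segment between an affine subspace and a polytope. The proof needs no rank or general position assumption and quotes nothing from polytope theory or linear programming.

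**Key Words and Phrases:** Centrally Symmetric Polytopes. Neighborliness. Sparse Recovery. $\ell^1$ Minimization. Dual Certificates.

## 1 Introduction

Suppose we observe $y=Ax_0$, where $A$ is a real $d\times n$ matrix with columns $a_1,\dots,a_n$, and $d<n$. The data do not determine $x_0$. If $x_0$ is known to have few nonzeros, we might look for it by solving

$$(P_0)\qquad \min\|x\|_0\ \text{ subject to }\ Ax=y,$$

where $\|x\|_0$ is the size of the support of $x$. The usual tractable substitute is

$$(P_1)\qquad \min\|x\|_1\ \text{ subject to }\ Ax=y.$$

We say that $x_0$ is *recovered* if it is the unique solution of $(P_1)$ for $y=Ax_0$.

Donoho [3] found that recovery is governed by the faces of the *quotient polytope*

$$P=\operatorname{conv}\{\pm a_1,\dots,\pm a_n\}.$$

This polytope is *$k$-neighborly* if every set of $k$ vertices containing no antipodal pair is the vertex set of a face.

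(A word on indexing: this is the convention used in the proof in [3], and also in [10, 12]. The introduction of [3] says $k+1$ vertices instead. Section 4 shows that the theorem would be false under that reading.)

**Theorem 1 (Donoho).** *Let $A$ be a real $d\times n$ matrix with $d<n$, and let $1\le k\le n$. The following are equivalent:*

- *$P$ has $2n$ vertices and is $k$-neighborly.*
- *Every $x_0\in\mathbf R^n$ with at most $k$ nonzeros is recovered.*

The purpose of this note is to give a short, self-contained proof.

### 1.1 Corollaries

Some authors build more into the definition of neighborliness, asking that smaller sets also span faces, or that the faces be simplices. Those versions of the theorem follow at once, as does the statement about $(P_0)$.

**Corollary 1.1.** *Suppose the properties in Theorem 1 hold. For $1\le m\le k$, any $m$ vertices of $P$ with no antipodal pair are the vertices of a face that is an $(m-1)$-simplex. Moreover, each $x_0$ with at most $k$ nonzeros is the unique solution of $(P_0)$ for $y=Ax_0$.*

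### 1.2 Earlier Proofs

We know of three routes to Theorem 1.

*Through faces.* Donoho [3] compares the faces of the cross-polytope with those of $P$. He then characterizes simplicial faces by uniqueness of convex representations, and translates this into uniqueness for $(P_1)$.

*Through the null space.* Recovery of all sparse vectors is equivalent to the *null space property*, an inequality for vectors in $\ker A$; see [7] and [4, Chapter 4]. A second equivalence connects that property to neighborliness. Linial and Novik [10, Lemma 3.1] obtain it from the centrally symmetric transforms of McMullen and Shephard [11]. Chafaï, Guédon, Lecué and Pajor [2, Chapter 2] treat it directly, using disjointness conditions on hulls of signed columns. Their treatment is the closest to ours.

*Through certificates.* Fuchs [5] showed that $x_0$ is recovered if the columns on its support are independent and a strict dual certificate exists for its signs. These conditions are also necessary, and Plumbley [12] relates them to the faces of $P$. Necessity is proved in [13] by two applications of linear programming duality and a perturbation, and in [14] by strict complementarity; a shorter proof is in [6]. Juditsky and Nemirovski [9, Theorem 1] give the corresponding criterion for all sparse vectors at once.

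Our proof goes directly between supporting functionals and recovery. Two choices remove the intermediate results.

- We use the face indicated by the *error*, not the face containing the signal. One identity then gives both minimality and uniqueness. There is no separate argument that columns are independent or that faces are simplices.
- We apply the recovery hypothesis on the whole *affine hull* of the chosen signed columns, not just on their convex hull. One perpendicular then supplies all the required equalities and strict inequalities. There is no need for duality, perturbation, relative interiors, or the necessity of the null space property.

Each device has a precedent. Interpolating the signs of the error appears in Candès and Fernandez-Granda [1], and a similar choice of signs appears in [10]. The estimate that ends Lemma 3.1 is the standard one behind the null space property. Testing for a face by comparing an affine hull with a convex hull is classical [8], and nearest points give the textbook proof of separation. Our contribution is to combine them so that nothing else is required. (The accounts of [1, 2, 8] are from memory; the proof depends on none of the references.)

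### 1.3 Contents

Section 2 writes neighborliness in coordinates. Section 3 proves Theorem 1. Section 4 proves Corollary 1.1 and explains the indexing.

## 2 Preliminaries

A *face* of $P$ is the set of points of $P$ at which some linear functional $\langle w,\cdot\rangle$ is largest. A *vertex* is a point that forms a face by itself. We call the $2n$ entries of the list $a_1,-a_1,\dots,a_n,-a_n$ the *signed columns*. A convex combination maximizes a functional only if all the points carrying positive weight do. So each face is the convex hull of the signed columns it contains, and each vertex is a signed column.

A *signed support* $(I,\sigma)$ is a nonempty set $I\subset\{1,\dots,n\}$ with signs $\sigma_i=\pm1$ for $i\in I$. Its size is $|I|$. A *certificate* for it is a vector $w\in\mathbf R^d$ with

$$\langle w,\sigma_ia_i\rangle=1\quad(i\in I),\qquad |\langle w,a_j\rangle|<1\quad(j\notin I).\tag{2.1}$$

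The following lemma only unwinds these definitions.

**Lemma 2.1.** *Let $1\le k\le n$.*

**[a]** *If $P$ has $2n$ vertices and is $k$-neighborly, then every signed support of size $k$ has a certificate.*

**[b]** *If every signed support of size $1$ or $k$ has a certificate, then $P$ has $2n$ vertices and is $k$-neighborly.*

**Proof.** [a] The signed columns must be $2n$ distinct vertices. By neighborliness, some $\langle w,\cdot\rangle$ attains its maximum $c$ at the $\sigma_ia_i$, $i\in I$, and at no other signed column. In particular it is smaller at $-\sigma_ia_i$, so $-c<c$. Then $w/c$ satisfies (2.1).

[b] A certificate takes the value $1$ at the $\sigma_ia_i$, $i\in I$, and smaller values at all other signed columns. For $|I|=1$, this says that each signed column is a vertex and differs from all the others. For $|I|=k$, it is then the definition of $k$-neighborliness. $\square$

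## 3 Equivalence

### 3.1 Two Observations

Both observations concern one fixed nonempty set $I\subset\{1,\dots,n\}$.

**Lemma 3.1 (Follow the Error).** *If $(I,\sigma)$ has a certificate for every $\sigma$, then every $x_0$ supported in $I$ is recovered.*

**Proof.** Any other feasible point is $x_0+h$ with $Ah=0$ and $h\ne0$. Choose signs with $\sigma_ih_i=|h_i|$ for $i\in I$, and let $w$ be a certificate for $(I,\sigma)$. Then

$$0=\langle w,Ah\rangle=\sum_{i\in I}|h_i|+\sum_{j\notin I}\langle w,a_j\rangle h_j .$$

If $h$ vanished off $I$, this identity would force $h=0$. So $h_j\neq0$ for some $j\notin I$. Since $|\langle w,a_j\rangle|<1$ off $I$, the identity gives $\sum_{i\in I}|h_i|<\sum_{j\notin I}|h_j|$. Hence

$$\|x_0+h\|_1\ \ge\ \|x_0\|_1-\sum_{i\in I}|h_i|+\sum_{j\notin I}|h_j|\ >\ \|x_0\|_1.\qquad\square$$

**Lemma 3.2 (Drop a Perpendicular).** *If every vector supported in $I$ is recovered, then $(I,\sigma)$ has a certificate for every $\sigma$.*

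**Proof.** Put

$$L=\Big\{Ax:\ x\text{ vanishes off }I,\ \sum_{i\in I}\sigma_ix_i=1\Big\},\qquad K=\big\{Az:\ z\text{ vanishes on }I,\ \|z\|_1\le1\big\}.$$

Any such $x$ and $z$ satisfy $z\ne x$ and $\|z\|_1\le1\le\|x\|_1$. Since $x$ is recovered, $Az\neq Ax$. Thus the affine subspace $L$ misses the compact convex set $K$.

Let $q\in K$ be nearest to $L$, let $p$ be its orthogonal projection on $L$, and set $w=p-q\ne0$. As $w$ is perpendicular to $L$, the functional $\langle w,\cdot\rangle$ has a constant value $c$ on $L$, and in particular at each $\sigma_ia_i$. For $u\in K$, the point $q+t(u-q)$ lies in $K$ for $0\le t\le 1$, so $\|w-t(u-q)\|_2^2\ge\|w\|_2^2$. Expanding and letting $t\downarrow0$ gives

$$\langle w,u\rangle\le\langle w,q\rangle=c-\|w\|_2^2<c .$$

Taking $u=0$ shows that $c>0$. Taking $u=\pm a_j$ shows that $|\langle w,a_j\rangle|<c$ for $j\notin I$. So $w/c$ is a certificate. $\square$

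### 3.2 Theorem 1, Forward Direction

Let $P$ have $2n$ vertices and be $k$-neighborly. Given $x_0$ with at most $k$ nonzeros, enlarge its support to a set $I$ of size $k$. Lemma 2.1[a] provides a certificate for every choice of signs on $I$, so $x_0$ is recovered by Lemma 3.1. $\square$

### 3.3 Theorem 1, Converse Direction

Let every vector with at most $k$ nonzeros be recovered. By Lemma 3.2, every signed support of size at most $k$ has a certificate. By Lemma 2.1[b], $P$ has $2n$ vertices and is $k$-neighborly. $\square$

## 4 Corollaries and Discussion

**Proof of Corollary 1.1.** The recovery property passes from $k$ to each $m$ with $1\le m\le k$, so $P$ is $m$-neighborly by Theorem 1. Next, two vectors with at most $k$ nonzeros and the same image under $A$ are equal, because each is the unique solution of the same instance of $(P_1)$. This proves the claim about $(P_0)$. Taking one of the two vectors to be $0$ shows that any $k$ columns are linearly independent, so the faces in question are simplices. $\square$

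**A single support.** Lemmas 3.1 and 3.2 are exact converses. For any real matrix $A$ and any nonempty $I$, they show that all vectors supported in $I$ are recovered if and only if all $2^{|I|}$ sign patterns on $I$ have certificates. This holds whether or not $P$ has $2n$ vertices.

**The indexing.** Suppose $k$-neighborliness were defined using $k+1$ vertices. For $k<n$ the forward implication would remain true, by Theorem 1 applied with $k+1$. The converse would fail already for $k=1$.

To see this, let $a_1,a_2,a_3$ be unit vectors in the plane with sum zero, so that $P$ is a regular hexagon (compare [12]). The kernel of $A$ is spanned by $(1,1,1)$. For a standard basis vector $e_i$, any real $t$, and $s\neq0$,

$$\|te_i+s(1,1,1)\|_1=|t+s|+2|s|>|t| .$$

So every vector with at most one nonzero is recovered. Yet $a_1$ and $a_2$ do not span an edge, since their midpoint $-a_3/2$ is interior to $P$. The form stated in Theorem 1 is therefore the correct one.
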